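# Ambiguous Grammars and Compositional Structure in Finite-Dimensional Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax model whose outputs follow an unambiguous probabilistic grammar can embed each output as a sum of vectors, one for each rule in its derivation. We ask what replaces this description when the grammar is ambiguous. For tree grammars with hidden nonterminals, which include hidden Markov models, we show that finite dimension alone forces additive structure. Apart from boundedly many bias terms, the embedding is a sum over the rules of an unambiguous grammar that depends only on the original one. For an analytic family of rule weights, the dimension needed for outputs of size at most $n$ is either bounded or at least linear in $n$, and for polynomial families the alternative is decidable. For context-free grammars whose brackets are also hidden, both the additive structure and decidability fail.

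## 1 Introduction

Grammars and vector embeddings give two accounts of how an expression is built from its parts. In the first, the parts are rules joined in a derivation. In the second, they are vectors that add up. Trager, Achille, Perera, Zancato and Soatto [15] connect the two through a correspondence between conditional independence and vanishing interaction components. In their example on grammars, the input of a softmax model changes the rule probabilities of a fixed grammar. An output with a unique parse is then embedded as a sum of vectors attached to rules. For an ambiguous output, they suggest informally that the embedding is a "superposition" of such sums.

The ambiguous case is of a different nature. The probability of an output is a sum over its parses, and a softmax model must reproduce the logarithm of that sum by an inner product. There may be no finite-dimensional embedding at all, and if there is one, it has no evident reason to be compositional. We therefore ask: *which ambiguous grammars have finite-dimensional embeddings, and what do these embeddings look like?*

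We answer this question for grammars in which the shape of the tree is observed and the nonterminals are hidden. A finite-dimensional embedding exists exactly when, up to finitely many base distributions, the effect of the input can be expressed through the rules of an *unambiguous* grammar. The embedding is then additive over that grammar. In this sense, the mechanism identified in [15] is the only possible one. When it is unavailable for an analytic family, the required dimension grows at least linearly with the size of the output, and it can grow exponentially.

## 2 Related work

The least dimension of a softmax model is the rank of a matrix of centered log-probabilities, a fact known as the softmax bottleneck [16]. Borenstein et al. [4] apply it to next-token prediction for deterministic probabilistic automata. Golowich, Liu and Shetty [8] study sequence models of low logit rank and contrast them with hidden Markov models. For fully observed Markov processes, the connection between exponential families and additive functionals is classical [11]. We do not know of an earlier classification of finite-dimensional embeddings when derivations are hidden.

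The closest results concern weighted automata on words. Bell and Smertnig [3] prove that an automaton whose nonzero values lie in a finitely generated multiplicative group is equivalent to an unambiguous one. We borrow their idea of using irreducible components as states. Jecker, Mazowiecki and Purser [10] characterize equivalence to an unambiguous automaton by a pumping condition, for polynomially ambiguous automata over $\mathbb Q$. A pumping characterization without the restriction on ambiguity appears in [6]. Our Proposition 1 is a criterion of this type for likelihood ratios on trees. Its proof adapts the treatment of matrix semigroups by exterior powers and algebraic groups in [9, 1].

These results do not cover our setting, even for words. Finite embedding dimension gives *real* linear relations among logarithms, which need not come from a finitely generated group of values. Moreover, none of the individual distributions need be unambiguous (Example 8). To our knowledge, the rigidity theorem and the dimension gap below have no counterpart in that literature.

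## 3 Preliminaries

A *tree grammar* $G$ consists of a finite set $Q$ of nonterminals, a set of start symbols in $Q$, and a finite set $R$ of rules $A\to f(B_1,\dots,B_k)$. Here $f$ is a symbol of arity $k\ge0$ from a finite alphabet. A *derivation* of a tree $y$ labels its nodes by nonterminals, so that the root has a start symbol and each node forms a rule with its children. The language $\mathcal Y$ is the set of trees that have a derivation, and $\mathcal Y_{\le n}$ contains those with at most $n$ nodes. The grammar is *unambiguous* if derivations are unique. For weights $\theta\in\mathbb R^R_{>0}$, let $Z_\theta(y)$ be the sum, over derivations of $y$, of the product of the weights of the rules used.

Strings are trees made of unary symbols and an end marker $\dashv$. The setting thus includes right-linear grammars and hidden Markov models. It also includes probabilistic context-free grammars with visible brackets, such as grammars with latent annotations [12].

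Consider embeddings $\mathbf u:\mathcal X\to V$ and $\mathbf v:\mathcal Y_0\to V$ into a Euclidean space, where $\mathcal Y_0\subset\mathcal Y$. The softmax model $P(y|x)\propto\exp\langle\mathbf u(x),\mathbf v(y)\rangle$ *follows* $G$ if there are weights $\theta(x)$ and numbers $\psi(x)$ such that

$$\langle\mathbf u(x),\mathbf v(y)\rangle=\log Z_{\theta(x)}(y)+\psi(x)\qquad(x\in\mathcal X,\ y\in\mathcal Y_0).\tag{1}$$

Either set may be infinite. As in [15], distributions are understood through their restrictions to finite sets of outputs.

For $\Theta\subset\mathbb R^R_{>0}$, let $d(\Theta)$ be the least dimension of a model with $\theta(\mathcal X)=\Theta$ and $\mathcal Y_0=\mathcal Y$, or $\infty$ if there is none. This is the dimension of the span of the functions $\log Z_\theta$, $\theta\in\Theta$, modulo constants. Define $d_n(\Theta)$ in the same way using $\mathcal Y_{\le n}$, so that $d(\Theta)=\sup_n d_n(\Theta)$.

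We call $\Theta$ an *analytic family* if it is the image of a connected open subset of some $\mathbb R^p$ under a real analytic map. It is a *polynomial family* if the map is polynomial with rational coefficients. The set of all positive rule probabilities of $G$ is a polynomial family.

## 4 Additivity and interactions

Let $H$ be an unambiguous tree grammar with language $\mathcal Y$, and let $n_r(y)$ count the uses of its rule $r$ in the derivation of $y$. A scalar or vector function $h$ on $\mathcal Y$ is *additive over $H$* if

$$h(y)=\sum_r n_r(y)\,h_r$$

for some coefficients $h_r$. Any function of the nonterminal at the root is additive, including a constant. Indeed, the indicator that the root is labeled $A$ is the number of occurrences of $A$ on left sides of rules minus the number on right sides. Also, functions that are additive over two grammars $H_1,H_2$ respectively are both additive over the product grammar, which runs the two derivations in parallel and is again unambiguous.

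A *context* is a tree with one hole $\square$ in place of a leaf. We write $ct$ for the result of filling the hole of $c$ with $t$, and we compose contexts in the same way. On a product of a set of contexts and a set of trees, the pairwise interaction component [15] of $(c,t)\mapsto h(ct)$ vanishes exactly when

$$h(ct)-h(ct')-h(c't)+h(c't')=0\tag{2}$$

for all $c,c',t,t'$ in those sets.

Fix an integer $m\ge|Q|$ such that $B^m$ and $B^{2m}$ have the same zero pattern for every nonnegative $|Q|\times|Q|$ matrix $B$. It exists because zero patterns form a finite monoid. For contexts $c,w$ and a tree $t$, the trees $y_k=cw^{mk}t$, $k\ge1$, then lie either all in $\mathcal Y$ or all outside it. In the first case we call $(y_k)$ a *pump*.

**Proposition 1.** *Let $\theta,\theta'\in\mathbb R^R_{>0}$ and $h=\log Z_\theta-\log Z_{\theta'}$. The following are equivalent.*

*(a) Every pump satisfies $h(y_1)-2h(y_2)+h(y_3)=0$.*

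*(b) There are finite covers $\{\mathcal C_j\}$ of the contexts and $\{\mathcal T_i\}$ of the trees such that each set $\mathcal C_j\mathcal T_i$ either is disjoint from $\mathcal Y$, or lies in $\mathcal Y$ and satisfies (2).*

*(c) The function $h$ is additive over some unambiguous tree grammar with language $\mathcal Y$.*

We write $\theta\sim\theta'$ when these conditions hold. This is an equivalence relation, and by (a) it is defined by the polynomial identities

$$Z_\theta(y_1)Z_\theta(y_3)Z_{\theta'}(y_2)^2=Z_{\theta'}(y_1)Z_{\theta'}(y_3)Z_\theta(y_2)^2.\tag{3}$$

## 5 Main results

Our first theorem assumes nothing about how the weights depend on the input.

**Theorem 2.** *For every tree grammar $G$ there is an unambiguous tree grammar $G^\ast$ with the same language, and for every $d$ there are integers $C$ and $n_0$, with the following property. Suppose that a softmax model with $\dim V\le d$ follows $G$ on a set $\mathcal Y_0\supset\mathcal Y_{\le n_0}$. Then there is a subspace $U\subset V$ such that:*

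1. *The orthogonal projection of the output embedding onto $U$ is additive over $G^\ast$:*
$$\pi_U\mathbf v(y)=\sum_{r\text{ rule of }G^\ast}n_r(y)\,\mathbf v_r\qquad(y\in\mathcal Y_0).$$
2. *The input embedding takes at most $C$ values modulo $U$. If $\theta(\mathcal X)$ is connected, it takes only one.*

The model therefore has the form

$$P(y|x)\ \propto\ b_{\kappa(x)}(y)\,\exp\sum_r n_r(y)\langle\mathbf u(x),\mathbf v_r\rangle,\qquad\kappa(x)\in\{1,\dots,C\},$$

for fixed positive functions $b_1,\dots,b_C$. An input can select one of these bias terms and reweight the rules of $G^\ast$, and it can do nothing else. The constants depend only on $G$ and $d$, so the statement also constrains models with large finite sets of inputs and outputs. In the connected case, a single direction of $V$ carries all the non-additive structure that the inputs can detect.

The next theorem says when such a model exists, and what it costs when it does not.

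**Theorem 3.** *Let $G$ be a tree grammar and $\Theta\subset\mathbb R^R_{>0}$.*

1. *We have $d(\Theta)<\infty$ if and only if $\Theta$ meets finitely many classes of $\sim$.*
2. *If $\Theta$ is an analytic family, then either it lies in one class and $d(\Theta)\le|R^\ast|+1$, where $R^\ast$ is the set of rules of $G^\ast$, or there is $\varepsilon>0$ such that $d_n(\Theta)\ge\varepsilon n$ for all large $n$.*
3. *Given $G$ and the parametrization of a polynomial family, one can decide which alternative holds.*

In particular, growth rates such as $\log n$ or $\sqrt n$ never occur for analytic families. The linear rate is attained in Example 6.

The quantities $Z_\theta$ and $d(\Theta)$ also make sense for the strings of an arbitrary context-free grammar, where the shape of the parse is hidden too. Our conclusions cannot be extended to that case.

**Proposition 4.** *Consider context-free grammars on strings, with $\Theta$ the set of all positive rule probabilities.*

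1. *There are a grammar with $d(\Theta)<\infty$ and a log-likelihood ratio $h=\log Z_\theta-\log Z_{\theta'}$ with the following property. No context-free grammar for the same language admits rule scores that sum to $h(y)$ along every derivation of every $y$.*
2. *It is undecidable whether $d(\Theta)<\infty$.*

## 6 Examples and discussion

**Example 5 (Local ambiguity).** Consider the rules

$$S\to\text{the }A\mid\text{the }B\mid\ \dashv,\qquad A\to\text{bank }S\mid\text{river }S,\qquad B\to\text{bank }S\mid\text{loan }S.$$

A string containing "bank" $k$ times has $2^k$ parses. Its probability is nevertheless a product of phrase probabilities and a stopping probability. The three phrase probabilities can be any positive numbers with sum less than one, so $d(\Theta)=3$. The embedding is additive over the grammar obtained by merging $A$ and $B$. The ambiguous phrase receives its own vector, linearly independent of the vectors of the other two.

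**Example 6 (Two parses).** Consider the rules

$$S\to aA\mid aB,\qquad A\to aA\mid\ \dashv,\qquad B\to aB\mid\ \dashv.$$

Fix distinct probabilities $\alpha,\beta$ for the two loops, and let the input control only the probability $p$ of $S\to aA$. Then

$$Z_p(a^{k+1}\dashv)=p(1-\alpha)\alpha^k+(1-p)(1-\beta)\beta^k.$$

In general, suppose that $Z_p(y_i)=p\alpha_i+(1-p)\beta_i$ for $i=1,\dots,s$, with distinct positive ratios $\beta_i/\alpha_i$. Then these outputs require dimension $s-1$. To see this, put $z=p/(1-p)$. For $i\ge2$, the derivative in $z$ of $\log Z_p(y_i)-\log Z_p(y_1)$ has a pole at $-\beta_i/\alpha_i$ that the other derivatives lack, so these functions are linearly independent.

Here this gives $d_n(\Theta)=n-2$. Every string has just two parses, yet the embeddings of all strings must be affinely independent. Linear combinations of the six rule vectors stay in a space of dimension six, so "superposition" cannot be understood in that sense.

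**Example 7 (Exponential dimension).** Let $S\to\#A$ and $S\to\#B$ have probabilities $p$ and $1-p$. Give each of $A\to0A\mid1A\mid1B$ probability $1/8$, and each of $B\to0B\mid1B$ probability $1/4$. The remaining probability goes to $A\to\ \dashv$ and $B\to\ \dashv$. If $s\in\{0,1\}^n$ has binary value $[s]$, then

$$Z_p(\#s\dashv)=p\,8^{-n}\Big(\frac58+\frac{[s]}2\Big)+(1-p)\frac{4^{-n}}2.$$

By the argument in Example 6, these $2^n$ strings require dimension $2^n-1$, the largest possible. Varying only the initial distribution of a two-state model can thus exclude every affine relation among the embeddings of strings of a given length.

**Example 8 (Bias terms are necessary).** In the grammar of Example 6, give the loops weights $z$ and $2z$, and all other rules weight one. Then $Z_z(a^{k+1}\dashv)=z^k(1+2^k)$, which is represented by $\mathbf u=(\log z,1)$ and $\mathbf v=(k,\log(1+2^k))$. The second coordinate of $\mathbf v$ is not affine on any arithmetic progression, so it is not additive over any unambiguous grammar. We therefore cannot take $U=V$ in Theorem 2. Nor can we always take $C=1$, since every finite set $\Theta$ has finite dimension.

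## 7 Conclusions

For grammars with hidden nonterminals, additivity over an unambiguous grammar is necessary as well as sufficient for a finite-dimensional softmax representation, up to finitely many bias terms. Compositional structure follows here from exactness and bounded dimension, whatever the architecture or training procedure.

Our results concern exact representations of whole outputs by a single softmax. They give no bounds for approximate representations or for token-by-token decoding. The proofs also give no explicit estimates for $C$, $n_0$ or the size of $G^\ast$. Finally, we do not know whether the gap between bounded and linear growth persists when brackets are hidden.

## References

[1] R. Ait El Manssour, M. Naraghi, M. Shirmohammadi, J. Worrell. Algebraic closure of matrix sets recognized by 1-VASS. arXiv:2507.09373.

[2] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

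[3] J. Bell, D. Smertnig. Noncommutative rational Pólya series. *Selecta Math.* 27, 2021. arXiv:1906.07271.

[4] N. Borenstein et al. What languages are easy to language-model? A perspective from learning probabilistic regular languages. arXiv:2406.04289.

[5] W. D. Brownawell, D. W. Masser. Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.* 100, 1986.

[6] Deciding determinizability and unambiguizability of $\mathbb Q$-weighted automata in polynomial space. arXiv:2612.22120.

[7] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

[8] N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892.

[9] E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. *LICS*, 2018.

[10] I. Jecker, F. Mazowiecki, D. Purser. Determinisation and unambiguisation of polynomially-ambiguous rational weighted automata. arXiv:2310.02204.

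[11] U. Küchler, M. Sørensen. On exponential families of Markov processes. *J. Statist. Plann. Inference* 66, 1998.

[12] T. Matsuzaki, Y. Miyao, J. Tsujii. Probabilistic CFG with latent annotations. *ACL*, 2005.

[13] W. M. Schmidt. Zeros of linear recurrence sequences. *Publ. Math. Debrecen* 56, 2000.

[14] J.-C. Tougeron. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Ann. Inst. Fourier* 41, 1991.

[15] M. Trager, A. Achille, P. Perera, L. Zancato, S. Soatto. Compositional structures in neural embedding and interaction decompositions. arXiv:2407.08934.

[16] Z. Yang, Z. Dai, R. Salakhutdinov, W. W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. arXiv:1711.03953.

## Appendix A. Proofs

For a tree $t$, let $\mu_\theta(t)\in\mathbb R^Q$ list the total weights of the derivations of $t$ from each nonterminal. For a context $c$, define the matrix $\mu_\theta(c)$ similarly, with columns indexed by the nonterminal at the hole. Then $\mu_\theta(ct)=\mu_\theta(c)\mu_\theta(t)$, the vector $\mu_\theta(f(t_1,\dots,t_k))$ is multilinear in the $\mu_\theta(t_i)$, and $Z_\theta(t)$ is a linear function of $\mu_\theta(t)$. Since the weights are positive, the zero pattern of a composite is determined by those of its parts.

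We use the following published results.

- **Schmidt [13].** The zero set of a complex linear recurrence sequence is a union of single integers and full arithmetic progressions. Their number is bounded in terms of the order of the recurrence alone.
- **Brownawell–Masser [5].** Let $f_0,\dots,f_J$ be nonzero rational functions on a smooth projective complex curve of genus $\mathfrak g$, with sum zero and no vanishing proper subsum. If all their zeros and poles lie in a set of $s$ points, then $\deg(f_i/f_j)\le\binom J2(s+2\mathfrak g)$.
- **Ax [2].** Let $\ell_1,\dots,\ell_s$, $s\ge1$, be real analytic functions on a connected open set that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\ell_1,\dots,\ell_s,e^{\ell_1},\dots,e^{\ell_s})$ has transcendence degree at least $s+1$ over $\mathbb R$.
- **Van den Dries–Miller [7].** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition. Thus every definable set is a finite union of cells, each the image of a connected open set under a definable analytic embedding. The sets in a definable family have boundedly many connected components.

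### A.1 The pumping criterion

**Lemma 9.** *Let $(y_k)$ be a pump and $h=\log Z_\theta-\log Z_{\theta'}$. If, for some $q$, the sequence $h(y_k)$ is eventually affine on each residue class modulo $q$, then it is affine for all $k\ge1$.*

*Proof.* Write $Z_\theta(y_k)=\alpha^\top B^k\beta$, with $B=\mu_\theta(w)^m$ and $\alpha,\beta\ge0$. Since $m\ge|Q|$, the nilpotent Jordan blocks of $\mu_\theta(w)$ contribute nothing. Hence $Z_\theta(y_k)$ is an exponential polynomial $\sum_ip_i(k)\nu_i^k$, with $\nu_i\ne0$, for all $k\ge1$.

Delete the indices that lie on no walk from the support of $\alpha$ to that of $\beta$. The graph of $B$ is transitive, so each strongly connected diagonal block is positive or is a single zero. By Perron's theorem, the spectral radius $\lambda>0$ is the only eigenvalue of maximal modulus. For large $k$, walks through a block of radius $\lambda$ contribute at least a constant times $\lambda^k$. Thus $Z_\theta(y_k)$ is asymptotic to a positive constant times $k^a\lambda^k$, for some integer $a$.

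The same holds for $\theta'$, so $h(y_k)=a_0+a_1k+a_2\log k+o(1)$. The hypothesis forces $a_2=0$ and $h(y_k)=a_0+a_1k$ for large $k$. The exponential polynomial $Z_\theta(y_k)-e^{a_0+a_1k}Z_{\theta'}(y_k)$ then vanishes for large $k$, and hence for all $k\ge1$. ∎

In the rest of this subsection, closures and irreducibility refer to the Zariski topology. Let $\mathcal M$ be a closed monoid of complex $N\times N$ matrices. An *elementary set* is the closure of a set

$$\{a\,w_1^{mk_1}\cdots w_p^{mk_p}\,a':k_1,\dots,k_p\ge1\},\qquad a,a',w_i\in\mathcal M,\quad p\ge0.$$

**Lemma 10.** *There are an integer $\ell$ and a finite union $T$ of elementary sets with the following property. In any product of $\ell$ elements of $\mathcal M$, some run of at least two consecutive factors can be replaced by one element of $T$ without changing the product.*

*Proof.* Put $L=4(2^N+1)$ and $\ell=L^{N+1}$. Cut the product into $L$ blocks of equal length. If some block has greater rank than the whole, repeat inside that block. This happens at most $N$ times, so we find $L$ consecutive nonempty blocks that all have the same rank $\rho$ as their product. Every product of consecutive blocks among these has rank $\rho$. If $\rho=0$, replace the first two blocks by the identity, which we include in $T$. Assume now that $\rho>0$.

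Group the blocks in fours, with products $s_1,\dots,s_{2^N+1}$. The exterior powers $\Lambda^\rho s_i=\xi_i\eta_i^\top$ have rank one, and $\eta_i^\top\xi_{i+1}\ne0$. Suppose that $\eta_j^\top\xi_i=0$ for all $i\le j$. Then the matrix $(\eta_j^\top\xi_{i+1})_{i,j\le2^N}$ is triangular and invertible, although its rank is at most $\binom N\rho<2^N$. This contradiction shows that some $s=s_i\cdots s_j$ satisfies $\operatorname{rank}s^2=\rho$. Write $s=bzb'$, where $b,b'$ are its first and last blocks. We will replace $z$, which consists of at least two factors.

Call $(e,a,a')\in\mathcal M^3$ a *frame* for $(b,b')$ if the four matrices

$$e,\qquad e^2,\qquad g_1=ebae,\qquad g_2=ea'b'e$$

have rank $\rho$. The triple $(s,zb',bz)$ is a frame, with $g_1=g_2=s^3$. For a fixed triple, being a frame is an open condition on $(b,b')$. By Noetherianity, for each $\rho$ a finite list of triples provides a frame for every pair that has one. Choose a frame from this list.

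Let $\Gamma_e$ be the set of elements of $\mathcal M$ with the same image and kernel as $e$. Since $\mathbb C^N=\operatorname{im}e\oplus\ker e$, restriction identifies $\Gamma_e$ with a nonempty closed subsemigroup of $GL(\operatorname{im}e)$. It is therefore an algebraic group, and it contains $g_1,g_2$.

Both $eb$ and $b'e$ have rank $\rho$. So $e$ is injective on $\operatorname{im}b$, and $\operatorname{im}(b'e)=\operatorname{im}b'$. Consequently

$$\operatorname{rank}(e\,bXb'\,e)=\operatorname{rank}(bXb')\quad\text{for every matrix }X.\tag{4}$$

In particular $ese\in\Gamma_e$. Put $g=g_1^{-1}(ese)g_2^{-1}\in\Gamma_e$ and $\tilde z=ae\,g\,ea'$. Then $e\,b\tilde zb'\,e=g_1gg_2=ese$, and (4) applied to $X=\tilde z-z$ gives $b\tilde zb'=bzb'$.

It remains to cover each of the finitely many sets $ae\,\Gamma_e\,ea'$ by finitely many elementary sets. Let $X_1,\dots,X_p$ be a basis of the Lie algebra of $\Gamma_e$, and put $w_i=\exp(\epsilon X_i)\in\Gamma_e$. A polynomial evaluated at $\exp(\tau X_i)$ has the form $\sum_\lambda q_\lambda(\tau)e^{\lambda\tau}$, with $\lambda$ in a fixed countable set. Choose $\epsilon\ne0$ so that $\lambda\mapsto e^{m\epsilon\lambda}$ is injective on this set. Then vanishing at $\tau=m\epsilon k$ for all $k\ge1$ implies vanishing identically.

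The closure of $\{w_1^{mk_1}\cdots w_p^{mk_p}\}$ therefore contains $\exp(\mathbb CX_1)\cdots\exp(\mathbb CX_p)$. This product contains a Euclidean neighborhood of the identity in $\Gamma_e$, so the closure contains the identity component. That component has finitely many cosets, which completes the proof. ∎

*Proof of Proposition 1.* Put $\mu=\mu_\theta\oplus\mu_{\theta'}$ and $N=2|Q|$. Let $\mathcal M$ be the closure of the monoid of matrices $\mu(c)$. Let $Z,Z'$ be the linear forms with $Z(\mu(t))=Z_\theta(t)$ and $Z'(\mu(t))=Z_{\theta'}(t)$. For matrices $a,a'$ and vectors $\xi,\xi'$, define

$$\Delta=Z(a\xi)Z(a'\xi')Z'(a\xi')Z'(a'\xi)-Z'(a\xi)Z'(a'\xi')Z(a\xi')Z(a'\xi).$$

When the four trees in (2) lie in $\mathcal Y$, that equation says that $\Delta$ vanishes at $\mu(c),\mu(c'),\mu(t),\mu(t')$. When none of them lies in $\mathcal Y$, the polynomial $\Delta$ vanishes trivially.

**(a) ⇒ (b).** Replacing $t$ by $w^{mj}t$ in (a) shows that $h$ is affine along every pump.

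An *augmented* tree or context may contain extra unary nodes labeled by elements of $\mathcal M$, and $\mu$ extends by letting these nodes act by multiplication. Any node, together with the augmented trees below all but one of its children, acts on the vector of the remaining child by a matrix in $\mathcal M$. This holds when the labels are matrices of actual contexts, and it follows in general by density.

A *template* is an augmented tree or context in which some of the extra nodes are marked. Its *instances* are obtained by replacing each marked label $w_i$ by $w_i^{mk_i}$, with independent exponents $k_i\ge1$. The *closure* of a template is the closure of the set of values of $\mu$ on its instances.

We first show that finitely many template closures contain all $\mu(t)$ and $\mu(c)$. Given $t$, choose an augmented tree with labels in $T$, with the same vector as $t$, and with as few nodes as possible. No path in it has $\ell$ non-leaf nodes. Otherwise Lemma 10 would let us replace at least two of them, together with their side trees, by a single node. So this tree has one of finitely many shapes. For a context, first use Lemma 10 repeatedly to shorten the path from the root to the hole, and then shorten each side tree as above. Finally, for each shape and each choice of one of the elementary sets of $T$ at each extra node, expand that node into the chain $a,w_1,\dots,w_p,a'$ with the $w_i$ marked. Evaluation is polynomial in the labels, so these templates suffice.

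Next fix a context template and a tree template. We claim that $\Delta=0$ when $a,a'$ lie in the closure of the first and $\xi,\xi'$ lie in the closure of the second.

Suppose first that all labels are matrices of actual contexts. The instances are then actual contexts $c_{\mathbf k}$ and trees $t_{\mathbf l}$. By the choice of $m$, either all the trees $c_{\mathbf k}t_{\mathbf l}$ lie in $\mathcal Y$ or none does. In the first case, $h(c_{\mathbf k}t_{\mathbf l})$ is affine in each exponent separately, so it is a polynomial in $(\mathbf k,\mathbf l)$. Each derivation of a tree $y$ uses one rule per node, which gives

$$|h(y)|\le|y|\,\max_r|\log(\theta_r/\theta'_r)|,$$

where $|y|$ is the number of nodes. The polynomial thus grows at most linearly on positive integer vectors, so it has degree at most one. Hence (2) holds. In both cases, $\Delta=0$ on instances.

For fixed exponents, this is a polynomial identity in the labels. By density it holds for all labels in $\mathcal M$, and it then passes from instances to closures. This proves the claim. To obtain (b), cover the trees and the contexts by the sets on which $\mu$ has a given zero pattern and lies in a given template closure.

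**(b) ⇒ (c).** An irreducible set covered by finitely many closed sets lies in one of them. So (b) implies that $\Delta=0$ whenever $a,a'$ lie in an irreducible set of context matrices and $\xi,\xi'$ lie in an irreducible set of tree vectors.

We now choose new covers. For each zero pattern, decompose the set of vectors $\mu(t)$ with that pattern into its finitely many irreducible components. Let the $\mathcal T_i$ be the corresponding sets of trees. Every set of trees with one zero pattern and irreducible image lies in some $\mathcal T_i$. Define the $\mathcal C_j$ in the same way. Call $(j,i)$ *live* if $\mathcal C_j\mathcal T_i$ meets $\mathcal Y$. In that case $\mathcal C_j\mathcal T_i$ lies in $\mathcal Y$ and satisfies (2).

Products and polynomial images of irreducible sets are irreducible. We can therefore fix an index $i$ for each $(f,i_1,\dots,i_k)$, and indices $j_1,\dots,j_k$ for each $(j,f,i_1,\dots,i_k)$, such that

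$$f(\mathcal T_{i_1},\dots,\mathcal T_{i_k})\subset\mathcal T_i,\qquad\mathcal C_j\,f(\mathcal T_{i_1},\dots,\square,\dots,\mathcal T_{i_k})\subset\mathcal C_{j_l},$$

where the hole is in position $l$. Let $H$ have the live pairs as nonterminals, with rules

$$(j,i)\to f\big((j_1,i_1),\dots,(j_k,i_k)\big).$$

The pairs on the right are live whenever the pair on the left is. Fix $j_0$ with $\square\in\mathcal C_{j_0}$, and take the live pairs $(j_0,i)$ as start symbols. In any derivation, the indices $i$ are determined from the leaves upward, and the indices $j$ are then determined from the root downward. The root pair is live exactly when the tree lies in $\mathcal Y$. Thus $H$ is unambiguous and has language $\mathcal Y$.

Fix representatives $t_i\in\mathcal T_i$. For live $(j,i)$ and $t\in\mathcal T_i$, put $\phi_{ji}(t)=h(ct)-h(ct_i)$. By (2), this does not depend on $c\in\mathcal C_j$. For a rule as above and trees $s_l\in\mathcal T_{i_l}$, replacing the $s_l$ by their representatives one at a time gives

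$$\phi_{ji}\big(f(s_1,\dots,s_k)\big)=\phi_{ji}\big(f(t_{i_1},\dots,t_{i_k})\big)+\sum_l\phi_{j_li_l}(s_l).$$

The first term on the right depends only on the rule. If the root of $y$ is labeled $(j_0,i)$, then $h(y)=h(t_i)+\phi_{j_0i}(y)$. By induction, this is a function of the root nonterminal plus a sum of rule scores, so $h$ is additive over $H$.

**(c) ⇒ (a).** Suppose that $h$ is additive over a grammar with $M$ nonterminals. For $k\ge M$, the derivation of $y_k$ repeats a nonterminal at two boundaries of copies of $w^m$ that are at most $M$ copies apart. Repeating the portion between them shows that $h(y_{k+iM!})$ is affine in $i\ge0$. Lemma 9 now gives (a). ∎

### A.2 Growth of the dimension

**Lemma 11.** *If an analytic family $\Theta$ contains $\theta\not\sim\theta'$, then there is $\varepsilon>0$ such that $d_n(\Theta)\ge\varepsilon n$ for all large $n$.*

*Proof.* Choose a pump $y_k=cw^{mk}t$ along which $h=\log Z_\theta-\log Z_{\theta'}$ is not affine. Let $F_k$ be the total weight of $y_k$, viewed as a polynomial in the rule weights.

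**Step 1: restriction to a curve.** Analytic functions on a connected open set form an integral domain, so the Zariski closure of $\Theta$ in $\mathbb C^R$ is irreducible. It therefore contains an irreducible curve through $\theta$ and $\theta'$. Let $K$ be a finite extension of the function field of this curve that contains the eigenvalues of the matrix of $w$. Let $X$ be the smooth projective curve with function field $K$. Each $F_k$ is nonzero in $K$, since it is positive at $\theta$, and

$$F_k=\sum_ip_i(k)\nu_i^k\qquad(k\ge1)$$

with distinct $\nu_i\in K^\times$ and nonzero polynomials $p_i$ over $K$.

Let $q$ be a common multiple of the orders of those ratios $\nu_i/\nu_j$ that are roots of unity. By Lemma 9, there is a residue class modulo $q$ on which $h(y_k)$ is not eventually affine. Pass to this class, reindex, and merge terms with equal bases. Now no ratio $\nu_i/\nu_j$ with $i\ne j$ is a root of unity, $h(y_k)$ is still not affine, and $|y_k|=O(k)$.

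Let $\varrho_n$ be the largest number of elements among $F_1,\dots,F_n$ that are multiplicatively independent in $K^\times/\mathbb C^\times$. In Steps 2 and 3 we prove that $\varrho_n=\Omega(n)$.

**Step 2: sets of zeros.** Let $X_0\subset X$ be the finite set of zeros and poles of the $\nu_i$, of their nonzero differences, and of the nonzero coefficients of the $p_i$. Let $D_k$ be the set of zeros of $F_k$ outside $X_0$. No $F_k$ has a pole outside $X_0$. For $k\le n$, some positive power of $F_k$ is a constant times a product of integer powers of the members of a fixed maximal independent subset. Every point of $D_k$ is therefore a zero of one of those members, and

$$\Big|\bigcup_{k\le n}D_k\Big|\le\varrho_n\max_{k\le n}|D_k|.\tag{5}$$

For $z\notin X_0$, let $o(z)$ be the least order of a root of unity among the ratios $\nu_i(z)/\nu_j(z)$, $i\ne j$. Put $o(z)=\infty$ if there is none. The sequence $k\mapsto F_k(z)$ is a nonzero exponential polynomial with distinct bases and bounded order. If it vanishes on a progression of difference $q$, then two of the numbers $\nu_i(z)^q$ coincide, so $q\ge o(z)$. Schmidt's theorem gives, uniformly in $z$,

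$$\#\{k\le n:z\in D_k\}=O\big(1+n/o(z)\big).\tag{6}$$

Group together the $\nu_i$ that are proportional over $\mathbb C$, and write

$$F_k=\sum_{j=1}^Jg_{jk}\lambda_j^k,$$

where the $\lambda_j$ are representatives of the groups. The $g_{jk}$ lie in the complex span of the coefficients of the $p_i$, so they have bounded degree and no poles outside $X_0$. For fixed $z\notin X_0$, the sequence $k\mapsto g_{jk}(z)$ is a nonzero exponential polynomial in which no ratio of distinct bases is a root of unity. It has finitely many zeros, so $g_{jk}\ne0$ for large $k$.

**Step 3: counting zeros.** Suppose first that $J=1$, and write $g_k=g_{1k}$. Then $|D_k|=O(1)$, and $o(z)=\infty$ for all $z\notin X_0$.

Assume that $D_k$ is empty for infinitely many $k$. The corresponding $g_k$ have bounded degree and divisors supported in $X_0$. Only finitely many such divisors exist, so infinitely many $g_k$ are proportional to one function $g$. For $z,z'\notin X_0$, the exponential polynomial $g_k(z)g(z')-g_k(z')g(z)$ has infinitely many zeros, and no ratio of its distinct bases is a root of unity. It thus vanishes identically, and every $g_k$ is proportional to $g$. Each $F_kF_{k+2}/F_{k+1}^2$ is then constant on the curve. Evaluating at $\theta$ and $\theta'$ shows that $h(y_k)$ is affine, a contradiction.

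Hence $D_k\ne\varnothing$ for large $k$. By (6), the union in (5) has $\Omega(n)$ points, and so $\varrho_n=\Omega(n)$.

Suppose now that $J\ge2$. For large $k$, each term $g_{jk}\lambda_j^k$ has $O(1)$ distinct zeros and poles, while the ratio of any two terms has degree at least $k-O(1)$. The Brownawell–Masser inequality, applied to a minimal vanishing subsum, shows that no nonempty subsum of these terms vanishes for large $k$. The relation $F_k-\sum_jg_{jk}\lambda_j^k=0$ then has no vanishing proper subsum. A second application of the inequality gives $|D_k|=\Omega(k)$. We also have $|D_k|\le\deg F_k=O(k)$.

There are thus $\Omega(n^2)$ pairs $(z,k)$ with $k\le n$ and $z\in D_k$. Each ratio $\nu_i/\nu_j$, $i\ne j$, is either a fixed nonconstant function or a constant that is not a root of unity. Hence $O(q)$ points satisfy $o(z)=q$. For $0<\eta\le1$, the bound (6) shows that the points with $o(z)\le\eta n$ account for at most

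$$\sum_{q\le\eta n}O(q)\,O(n/q)=O(\eta n^2)$$

pairs. Fix $\eta$ small enough that $\Omega(n^2)$ pairs remain. Each remaining point occurs in $O(1/\eta)$ pairs, so the union in (5) has $\Omega(n^2)$ points. Again $\varrho_n=\Omega(n)$.

**Step 4: from multiplicative rank to dimension.** Take $\varrho_n$ multiplicatively independent elements among $F_1,\dots,F_n$. Let $\ell_1,\dots,\ell_{\varrho_n}$ be their logarithms, as analytic functions on the domain that parametrizes $\Theta$. These are linearly independent over $\mathbb Q$ modulo constants. Indeed, an integer relation would exponentiate to a polynomial identity on $\Theta$. That identity would hold on the Zariski closure of $\Theta$, and hence on the curve.

Suppose that a model of dimension $d$ represents $\Theta$ on $y_1,\dots,y_n$. By (1), the $\ell_i$ span a real vector space of dimension at most $d+1$. Their exponentials are polynomials in the $|R|$ rule weights. Ax's theorem therefore gives

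$$\varrho_n+1\le d+1+|R|.$$

Since $\varrho_n=\Omega(n)$ and $|y_k|=O(k)$, the lemma follows. ∎

### A.3 The main theorems

The next fact is a standard form of topological Noetherianity; see [14].

**Lemma 12.** *Let $\mathcal F$ be any family of analytic functions on a definable open set, each definable in $\mathbb R_{\mathrm{an},\exp}$. Then some finite subfamily has the same common zero set as $\mathcal F$.*

*Proof.* We prove the statement within each definable subset $A$ of the domain, by induction on $\dim A$. We may assume that $A$ is a cell. If every function vanishes on $A$, there is nothing to prove. Otherwise, by analyticity, the zero set in $A$ of some function has empty interior in $A$. It thus has smaller dimension, and the induction hypothesis applies to it. ∎

*Proof of Theorem 2.* We first construct $G^\ast$. By (3), the set $\mathcal E=\{(\theta,\theta'):\theta\sim\theta'\}$ is semialgebraic, so it is a finite union of cells. For an unambiguous grammar $H$ with language $\mathcal Y$, let $\mathcal E_H$ be the set of pairs whose log-likelihood ratio $h$ is additive over $H$. This is the common zero set of the analytic functions $(\theta,\theta')\mapsto\sum_ya_yh(y)$, where $(a_y)$ ranges over the finitely supported vectors orthogonal to every rule count $n_r$.

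By Proposition 1, the countably many closed sets $\mathcal E_H$ cover $\mathcal E$. By Baire's theorem, in each cell one of them has nonempty interior, and by analyticity it contains that cell. Let $G^\ast$ be the product of the finitely many grammars obtained in this way. Then

$$\theta\sim\theta'\quad\Longrightarrow\quad\log Z_\theta-\log Z_{\theta'}\text{ is additive over }G^\ast.\tag{7}$$

Now fix $d$. Linear dependence of $1,\log Z_{\theta_0},\dots,\log Z_{\theta_d}$ on $\mathcal Y$ is expressed by the vanishing of determinants, each involving $d+2$ outputs. By Lemma 12, finitely many of these determinants suffice for all $(\theta_0,\dots,\theta_d)$. Let $n_0$ bound the sizes of the outputs involved. Then $d_{n_0}(\Theta)\le d$ implies $d(\Theta)\le d$, for every set $\Theta$.

Next consider the sets

$$E(\theta_1,\dots,\theta_d)=\big\{\theta:\log Z_\theta\in\operatorname{Span}(1,\log Z_{\theta_1},\dots,\log Z_{\theta_d})\big\}.$$

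Apply Lemma 12 to the functions $\log Z_\theta(y)-a_0-\sum_ia_i\log Z_{\theta_i}(y)$, $y\in\mathcal Y$, in all the variables $\theta,\theta_i,a_i$. Projecting away the $a_i$ shows that the sets $E$ form a definable family. Let $C$ bound their numbers of connected components.

Each cell of such a set $E$ is an analytic family with embedding dimension at most $d$. By Lemma 11, it lies in one class of $\sim$. Thus $E$ meets finitely many classes. The classes are disjoint and closed in $\mathbb R^R_{>0}$, so each connected component of $E$ lies in one class. Every $\Theta$ with $d(\Theta)\le d$ is contained in some $E$. We conclude that

$$d(\Theta)\le d\ \Longrightarrow\ \Theta\text{ meets at most }C\text{ classes, and only one if it is connected.}\tag{8}$$

Finally, take a model as in the theorem. By the choice of $n_0$, statement (8) applies to $\Theta=\theta(\mathcal X)$. Put

$$U=\operatorname{Span}\{\mathbf u(x)-\mathbf u(x'):\theta(x)\sim\theta(x')\}.$$

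The second assertion follows from (8). By (1) and (7), for each generator $\mathbf a$ of $U$, the function $\langle\mathbf a,\mathbf v(\cdot)\rangle$ is the restriction to $\mathcal Y_0$ of a function additive over $G^\ast$. By linearity this holds for all $\mathbf a\in U$. Applying it to an orthonormal basis of $U$ gives the first assertion. ∎

*Proof of Theorem 3.* If $\Theta$ meets $s$ classes, then (7) gives $d(\Theta)\le|R^\ast|+s$. Together with (8), this proves the first statement. Together with Lemma 11, it proves the second.

For the third, let $\gamma$ be the polynomial parametrization. We must decide whether (3) holds for all $c,w,t$, with $\theta=\gamma(\tau)$ and $\theta'=\gamma(\tau')$, as an identity over the field $\mathbb Q(\tau,\tau')$. Triples that do not give a pump satisfy it trivially.

Put $\mu=\mu_\theta\oplus\mu_{\theta'}$, and let $\hat\mu$ list all monomials of degree at most $8m$ in the entries of $\mu$. Equation (3) is linear in each of $\hat\mu(c)$, $\hat\mu(w)$ and $\hat\mu(t)$. Moreover, $\hat\mu(f(t_1,\dots,t_k))$ is multilinear in the $\hat\mu(t_i)$, also when one argument is a context.

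Compute the spans of $\hat\mu$ over trees and over contexts of height at most $j$, for $j=1,2,\dots$. They lie in finite-dimensional spaces, so at some step neither grows. By multilinearity, neither grows afterwards. It then suffices to check (3) on the finitely many trees and contexts of at most that height. ∎

### A.4 Hidden brackets

*Proof of Proposition 4.* For the first statement, take the rules

$$S\to A\#B\mid B\#A,\qquad A\to aAa\mid\#,\qquad B\to aB\mid\epsilon,$$

where $\epsilon$ is the empty string and the first rules for $S,A,B$ have probabilities $p,\alpha,\beta$. The strings are $a^i\#a^j\#a^k$ with $i=j$ or $j=k$. Their probabilities are

$$\omega\,\alpha^j(1-\alpha)\,\beta^{i+k-j}(1-\beta),$$

where $\omega=p$ if $i=j\ne k$, $\omega=1-p$ if $i\ne j=k$, and $\omega=1$ if $i=j=k$. Hence $d(\Theta)\le4$. Changing $p$ alone gives a log-likelihood ratio $h$ that takes three values and vanishes exactly on $\{a^j\#a^j\#a^j:j\ge0\}$. This language is not context-free.

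Suppose that rule scores in some context-free grammar sum to $h$ along every derivation. Discard the nonterminals that occur in no complete derivation. The derivations from any remaining nonterminal have at most three total scores, since they can all be inserted in one fixed surrounding derivation. Recording these scores in the nonterminals gives a context-free grammar for the zero set of $h$, a contradiction.

For the second statement, take an instance $(\sigma_i,\sigma_i')_{i\le s}$ of Post's correspondence problem. With new letters $\#,e_1,\dots,e_s$, form the grammar

$$S\to A\mid B,\qquad A\to\sigma_iAe_i\mid\#,\qquad B\to\sigma'_iBe_i\mid\#\qquad(i\le s).$$

If the instance has no solution, then $\#$ is the only ambiguous string. Every $\log Z_\theta$ is then a linear combination of the indicator of $\#$ and the rule counts of the other strings, so $d(\Theta)<\infty$.

If it has a solution, the $k$-fold repetitions of that solution give strings with probabilities $p\,c_A\alpha^k+(1-p)\,c_B\beta^k$. Here $p,c_A,c_B$ are the probabilities of $S\to A$, $A\to\#$ and $B\to\#$, and $\alpha,\beta$ are the products of the rule probabilities along the solution. Fix all probabilities except $p$ so that $\alpha\ne\beta$. The argument in Example 6 gives $d(\Theta)=\infty$. Since Post's problem is undecidable, so is the finiteness of $d(\Theta)$. ∎
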